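# Averaging the Power Method with a Constant Step Size: An Exact Solution for Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the randomized power method for streaming $k$-PCA with Gaussian samples and a constant step size $\gamma$. We show that its midpoint form, which differs from the standard form by a scalar factor in the step, is exactly solvable. For every dimension, rank, covariance $H\succ0$ and step size, it is a reversible Markov chain on the Grassmann manifold with stationary density proportional to $\exp(-\operatorname{tr}(H^{-1}P)/\gamma)$. We deduce that the streaming average of Tripuraneni, Flammarion, Bach and Jordan converges almost surely to the principal subspace, from every initialization and for every step size. For the standard update, whose behavior they left open, we prove the same for all step sizes below a threshold independent of the eigengap, and for all step sizes in the spiked model with equal spikes. Finally, we find the exact rate of convergence, which has a phase transition between $1/n$ and slower powers of $n$.

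## 1 Introduction

Stochastic gradient descent (SGD) with a constant step size does not converge. Its iterates form a Markov chain, and their average tends to the mean of a stationary law. In least-squares regression this mean is the minimizer, which is why constant-step averaging works so well there (Bach and Moulines, 2013). For nonlinear problems the mean is generally biased, and the stationary law is usually known only through expansions in the step size (Dieuleveut et al., 2020).

Tripuraneni et al. (2018) extended iterate averaging to Riemannian manifolds and applied it to principal component analysis (PCA). Their theory is local and uses decreasing step sizes. In their experiments with Gaussian data, however, the averaged power method also appeared to converge with a constant step size. They gave a non-Gaussian numerical counterexample and posed the Gaussian case as an open problem.

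Symmetry explains part of this observation. Changing the signs of the principal coordinates preserves a Gaussian law, so the stationary mean of the projector onto the iterate commutes with the covariance. Symmetry does not say *which* eigenvectors this mean ranks first, and for some symmetric laws it ranks them wrongly (Section 4). Linearization does not settle the matter either, since for a small eigengap the iterates do not stay near the solution. This leads to the question: *What is the stationary law of the constant-step power method, and when does averaging recover the principal subspace from it?*

Our main contributions are:

- An exact formula for the stationary law of the midpoint power method, at every step size. It comes from a conservation law satisfied by each update.
- Global convergence, without bias, of the constant-step averaged power method. This holds at every step size for the midpoint update, and below a gap-independent threshold for the standard update.
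- The exact rate and limit law of the average. Its covariance tends to that of batch PCA as the step size decreases.
- Convergence of the averaged standard update at every step size in the spiked covariance model.

### 1.1 Related Work

**Stochastic Optimization and Streaming PCA:** Durmus et al. (2021) study the bias and the small-step Gaussian limit of constant-step Riemannian SGD. Li et al. (2017) and Liu and Liu (2023) give diffusion approximations of the algorithm of Oja and Karhunen (1985). Wang and Lu (2016) and Dey (2026) study its high-dimensional limits. Jain et al. (2016), Allen-Zhu and Li (2017) and Huang et al. (2021) prove finite-sample bounds with tuned step sizes, and Pham et al. (2026) use averaging to remove the need to know the eigengap. These bounds cover more general data than ours, but their errors tend to zero only as the step size does. We know of no earlier exact stationary law at a fixed step size and a general covariance. The sign-change argument above was used for batch PCA by Fan et al. (2019).

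**Integrable Systems and Random Matrix Products:** The map behind our conservation law is an instance of the refactorization maps that describe collisions of matrix solitons (Goncharenko and Veselov, 2003). Obtaining invariant product measures from a conserved quantity is a familiar device. It is related to Burke's (1956) theorem and to the independence-preserving maps of Sasada and Uozumi (2022), and Krajnik et al. (2020) use it for a related map on complex Grassmannians. Our observation is that one step of the power method is such a map, and that the midpoint step size matches it to the Gaussian law. We also adapt Furstenberg's (1963) use of unitary representations and Levinson's method for linear recursions (Benzaid and Lutz, 1987).

## 2 Results

Let $h_1,h_2,\dots$ be independent $\mathcal N(0,H)$ vectors in $\mathbb R^d$, and let $1\le k<d$. We use coordinates in which $H=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, with $\lambda_1\ge\dots\ge\lambda_d>0$.

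We identify the Grassmann manifold $\mathcal G$ with the set of rank-$k$ orthogonal projectors, and write $\mu$ for its uniform law. The target $P_\star$ projects onto the first $k$ coordinates. For an invertible matrix $B$, let $B\cdot P$ be the projector onto $B\operatorname{range}(P)$.

The randomized power method is $P_n=G_n\cdot P_{n-1}$, with one of the two updates
$$
G_n=I+\gamma h_nh_n^\top\quad\text{(standard)},\qquad
G_n=I+\frac{\gamma\,h_nh_n^\top}{1-\gamma|h_n|^2/2}\quad\text{(midpoint)}.\tag{1}
$$
The second matrix equals $(I-\frac\gamma2h_nh_n^\top)^{-1}(I+\frac\gamma2h_nh_n^\top)$, the implicit midpoint step for $\dot X=h_nh_n^\top X$. It is almost surely defined and invertible for every $\gamma>0$. The streaming average of Tripuraneni et al. (2018) is
$$
\tilde P_n=\Big(I+\frac1nP_n\Big)\cdot\tilde P_{n-1},\tag{2}
$$
which we start from an arbitrary $\tilde P_0=P_0$. Storing orthonormal bases, these recursions use $O(dk)$ memory.

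**Theorem 1 (Exact stationary law).** *Let Assumption 1 of Section 4 hold. For every $\gamma>0$, the midpoint chain is uniformly ergodic and reversible with respect to*
$$
\pi(dP)\ \propto\ \exp\Big(-\frac1\gamma\operatorname{tr}(H^{-1}P)\Big)\,\mu(dP).\tag{3}
$$
*Moreover, there are vectors $h_n'$, determined by $(P_{n-1},h_n)$, such that*
$$
P_n+\tfrac\gamma2\,h_n'h_n'^\top=P_{n-1}+\tfrac\gamma2\,h_nh_n^\top .
$$
*If $P_0\sim\pi$, then $h_1',\dots,h_n'$ are i.i.d. $\mathcal N(0,H)$ and independent of $P_n$.*

The law (3) is a matrix Bingham distribution. The step size is exactly its temperature, although the algorithm has no added noise and no accept–reject step.

For either update there is a unique stationary law $\nu$, and its mean $M=\operatorname{diag}(m_1,\dots,m_d)$ is diagonal (Lemma 7). Define
$$
g_{ij}=m_i-m_j,\qquad g=\min_{i\le k<j}g_{ij},\qquad
b_{ij}=\frac{\lambda_i-\lambda_j}{\gamma\lambda_i\lambda_j},\qquad b=b_{k,k+1}.
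$$
The inequality $g>0$ says that the top $k$-dimensional eigenspace of $M$ is the range of $P_\star$.

**Theorem 2 (Absence of bias).** *Let Assumptions 1 and 2 hold.*

*(a) For the midpoint update and every $\gamma>0$,*
$$
\max\{1-d/b,\ c_d\min(1,b)\}\le g\le b/2,
$$
*where $c_d>0$ depends only on $d$.*

*(b) For the standard update, let Assumption 3 also hold, that is, $\lambda_1/\lambda_d\le\kappa$ and $\gamma\lambda_1\le c_0(d,\kappa)$. Then $g>0$. More precisely, if $g^{\rm mid}$ is the value in (a), then*
$$
\|\nu-\pi\|_{\rm TV}\le C(\gamma\lambda_1)^{1/2},\qquad |g/g^{\rm mid}-1|\le C(\gamma\lambda_1)^{1/5},
$$
*where $C$ depends only on $d$ and $\kappa$.*

We measure the error by the matrix $\tilde\Delta_n$ for which $\operatorname{range}(\tilde P_n)$ is the column span of $\binom{I_k}{\tilde\Delta_n}$. Its entries are $\tilde\Delta_{n,ji}$ for $i\le k<j$. Let $\sigma_{ij}^2=\lim_n n^{-1}\operatorname{Var}\sum_{t\le n}P_{t,ij}$ for the stationary chain.

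**Theorem 3 (Exact rate).** *Let Assumptions 1 and 2 hold, and consider either update. If $g>0$, then $\tilde P_n\to P_\star$ almost surely from every initialization, and $0<\sigma_{ij}<\infty$. Furthermore:*

*(a) If $g>1/2$, then $\sqrt n\,\tilde\Delta_n$ converges in law to a matrix of independent centered Gaussians with variances $\sigma_{ij}^2/(2g_{ij}-1)$.*

*(b) If $g=1/2$, the same holds for $\sqrt{n/\log n}\,\tilde\Delta_n$, with variances $\sigma_{ij}^2\mathbf 1\{g_{ij}=1/2\}$.*

*(c) If $g<1/2$, then $n^g\tilde\Delta_n$ converges almost surely to a nonzero random matrix.*

*(d) As $\gamma\to0$ with $H$ fixed, $g\to1$ and the variances in (a) tend to $\lambda_i\lambda_j/(\lambda_i-\lambda_j)^2$.*

Some comments on these results:

- For the midpoint update, no step size is too large for convergence, and no confinement of the iterates is assumed.
- The step size does affect the rate. For the midpoint update, the squared error has order $1/n$ when $b>2d$, and order $n^{-2g}\ge n^{-b}$ when $b<1$. By Theorem 2(b), the standard update has the same transition. This is consistent with the slower rate that Tripuraneni et al. (2018) observed on poorly conditioned problems.
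- The limit in (d) is the asymptotic variance of batch PCA, the maximum likelihood estimator (Anderson, 1963).
- The slow regime is caused by the low-memory recursion (2). Whenever $g>0$, the central limit theorem and the delta method show that the top eigenspace of $n^{-1}\sum_{t\le n}P_t$ is $\sqrt n$-consistent. That estimator uses $O(d^2)$ memory.

## 3 Preliminaries

We write $(P,h)$ for the input of one step and $P'$ for its output. Put
$$
p=Ph,\qquad r=h-p,\qquad \Pi=hh^\top/|h|^2 .
$$
Both updates have the form
$$
G=I+\frac{2\eta}{1-\eta}\Pi,\qquad
\eta=\frac{\gamma|h|^2}{2+\gamma|h|^2}\ \text{(standard)},\qquad
\eta=\frac{\gamma|h|^2}2\ \text{(midpoint)}.
$$
Thus $G$ fixes $h^\perp$ and multiplies $h$ by $L=(1+\eta)/(1-\eta)$.

A step keeps $\operatorname{range}(P)\cap h^\perp$ and replaces the remaining direction $p$ by $Gp$. For the standard update this gives
$$
P'-P=\frac{\gamma(1+\gamma|p|^2)(pr^\top+rp^\top)+\gamma^2(|p|^2rr^\top-|r|^2pp^\top)}{N},\tag{4}
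$$
where $N=|Gp|^2/|p|^2=1+(2\gamma+\gamma^2|h|^2)|p|^2$. For the midpoint update, replace $\gamma$ by $\gamma/(1-\gamma|h|^2/2)$. In both cases,
$$
\|P'-P-\gamma(pr^\top+rp^\top)\|\le C\gamma^2|h|^4.\tag{5}
$$
This follows from (4) when $\gamma|h|^2\le1$, and from $\|P'-P\|\le1$ otherwise.

Almost every $P$ has a unique orthonormal basis $\binom{(I-W^\top W)^{1/2}}{W}$ with $\|W\|<1$. The diagonal blocks of $P$ are then $I-W^\top W$ and $WW^\top$.

Under $\mu$, the matrix $W$ is distributed as a $(d-k)\times k$ corner of a Haar orthogonal matrix. Indeed, both laws are invariant under left and right orthogonal multiplication, and their singular values have the same distribution. That corner has density proportional to $\det(I-W^\top W)^{-1/2}$ (Eaton, 1989, Ch. 7). In these coordinates, (3) becomes
$$
\pi(dW)\ \propto\ \exp\Big(-\sum_{i\le k<j}b_{ij}W_{ji}^2\Big)\det(I-W^\top W)^{-1/2}\,\mathbf 1_{\|W\|<1}\,dW.\tag{6}
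$$

## 4 Assumptions

### 4.1 Assumptions on the data

**Assumption 1.** The $h_n$ are i.i.d. $\mathcal N(0,H)$ with $H\succ0$, and are independent of $P_0$.

**Assumption 2.** $\lambda_k>\lambda_{k+1}$.

Gaussianity cannot be weakened to sign symmetry. Take $d=2$ and $k=1$. Let $h=\pm2\sqrt{\lambda_1}\,e_1$ with total probability $1/4$, and let $h=\pm\sqrt{4\lambda_2/3}\,e_2$ otherwise. The standard updates are diagonal, with growth rates
$$
\tfrac14\log(1+4\gamma\lambda_1)\qquad\text{and}\qquad\tfrac34\log(1+4\gamma\lambda_2/3).
$$
For every $\gamma>0$, the second rate is larger when $\lambda_1-\lambda_2$ is small enough. From any start off the axes, the iterates then converge to the wrong eigenvector.

### 4.2 Assumptions on the step size

The last assumption appears only in Theorem 2(b). It places no lower bound on the eigengap.

**Assumption 3.** $\lambda_1/\lambda_d\le\kappa$ and $\gamma\lambda_1\le c_0(d,\kappa)$, for a sufficiently small constant $c_0(d,\kappa)>0$.

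## 5 Proof Sketch

The argument has three parts. Complete proofs are in the appendices.

### 5.1 From one step to the stationary law

One step can be written as $P'=OPO$, where $O$ is a reflection that commutes with $P+\eta\Pi$. Reflecting the sample as well gives a volume-preserving involution $(P,h)\mapsto(P',h')$ that conserves $P+\eta\Pi$ (Lemma 6).

For the midpoint update, the conserved matrix is $P+\frac\gamma2hh^\top$. The density of $\pi\otimes\mathcal N(0,H)$ is a function of this matrix, which gives Theorem 1.

### 5.2 From the stationary law to its mean

Theorem 2(a) is a computation with (6) (Lemma 8). For Theorem 2(b), an absolute error bound between $\nu$ and $\pi$ is insufficient, because $g$ can be arbitrarily small. We proceed in three steps.

- The chains forget their initial state in time $O(\gamma^{-2}\log(1/\gamma))$, whatever the eigengap (Lemma 9).
- The standard update violates detailed balance by only $O(\gamma^3)$ in relative entropy. Together with the first step, this gives $\|\nu-\pi\|_{\rm TV}=O(\sqrt\gamma)$ (Lemma 10).
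- The error in $g_{ij}$ vanishes when $\lambda_i=\lambda_j$, and a likelihood-ratio argument bounds its second derivative in $b_{ij}$. Interpolation turns the absolute bound into a relative one (Lemma 11).

### 5.3 From the mean to the streaming average

The product of the matrices $I+P_t/t$ behaves like $n^M$ times a fixed random matrix. After $2k$ steps the average has a density, even conditionally on all later iterates. It therefore almost surely avoids the exceptional subspaces that lead to saddle points.

The error is then the sum of a transient of order $n^{-g}$ and a weighted martingale. Their relative size determines the three regimes of Theorem 3.

## 6 Applications

### 6.1 The Spiked Covariance Model

When $H$ has two distinct eigenvalues, the conservation law also handles the standard update at every step size.

**Theorem 4.** *Let Assumption 1 hold with $\lambda_1=\dots=\lambda_k>\lambda_{k+1}=\dots=\lambda_d$. Then $g>0$ for the standard update and every $\gamma>0$. In particular, $\tilde P_n\to P_\star$ almost surely from every initialization, at the rate given by Theorem 3.*

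In high dimension, the individual iterates lose their macroscopic overlap with the spike once the step size passes a critical value (Wang and Lu, 2016; Dey, 2026). Theorem 4 shows that, in each fixed dimension, the consistency of their average has no critical step size.

### 6.2 The Last Iterate and the Lyapunov Spectrum

Theorem 1 also describes the algorithm without averaging.

**Proposition 5.** *Under Assumption 1, for the midpoint update and every $\gamma>0$,*
$$
\lim_{n\to\infty}\mathbb E\operatorname{tr}\big(H(P_\star-P_n)\big)\le\gamma k\lambda_1\sum_{j>k}\lambda_j .
$$
*The sum of the $k$ largest Lyapunov exponents of $G_n\cdots G_1$ is*
$$
\frac12\,\mathbb E\log\Big(1+\frac{2\gamma\,h^\top Ph}{(1-\gamma|h|^2/2)^2}\Big),\qquad (P,h)\sim\pi\otimes\mathcal N(0,H).
$$

The first bound needs no eigengap and has no higher-order terms. The second formula is explicit even though the law of $G_n$ is not rotation invariant.

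## 7 Conclusions

With Gaussian data, the midpoint power method is an exact sampler for a Gibbs law on the Grassmann manifold. This explains why constant-step averaging has no bias for PCA, and it determines when the streaming average attains the $1/n$ rate.

One case is not settled here: the standard update with both a general spectrum and a step size above the threshold of Assumption 3. We conjecture that $g>0$ there too. In addition, our constant $c_0(d,\kappa)$ is not explicit, and the rates in Theorem 3 are asymptotic in $n$.

## A Appendices

Appendices B, C and D prove Theorems 1, 2 and 3, respectively. Appendix E proves the results of Section 6. Throughout, $K$ is the transition operator, and $c,C$ are positive constants whose values may change between lines.

## B Proofs for Section 5.1

**Lemma 6.** *For either update there is an involution $\iota(P,h)=(P',h')$, defined almost everywhere, that preserves $\mu\otimes\mathrm{Leb}$ and satisfies $P'=G\cdot P$ and $|h'|=|h|$. The vector $h'$ is parallel to $Lp-r$, and the projector $\Pi'$ onto $h'$ satisfies*
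$$
P'+\eta\Pi'=P+\eta\Pi.\tag{7}
$$

*Proof.* Assume $p\ne0$, $r\ne0$ and $\eta\ne1$. The plane $E=\operatorname{span}(p,r)$ is invariant under $P$, $\Pi$ and $G$. On $E^\perp$ we have $G=I$ and $\Pi=0$.

Identify $E$ with $\mathbb C$ so that $h/|h|=1$, and put $x=p/|p|$. For $v\in E$,
$$
Pv=\tfrac12(v+x^2\bar v),\qquad \Pi v=\tfrac12(v+\bar v),\qquad Gv=\frac{v+\eta\bar v}{1-\eta}.
$$
Let $s=x^2+\eta$, which is nonzero. Then $(P+\eta\Pi)v=\frac12((1+\eta)v+s\bar v)$. Define a reflection $O$ by $Ov=s\bar v/|s|$ on $E$ and $O=I$ on $E^\perp$. It commutes with $P+\eta\Pi$, and it is determined by this matrix and by $E$.

The vector $Ox=(x+\eta\bar x)/|s|$ is parallel to $Gx$, so $G\cdot P=OPO$. Set $h'=Oh$. Then (7) holds. The pair $(P',h')$ has the same plane $E$ and the same matrix (7), and hence the same reflection. Thus $\iota$ is an involution.

For the direction of $h'$, note that $p=|h|(1+x^2)/2$ and $r=|h|(1-x^2)/2$. Therefore $(1+\eta)p-(1-\eta)r=|h|s$, which is parallel to $Oh$.

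Finally, let $U\in O(d)$ act on $z=(P,h)$ by $Uz=(UPU^\top,Uh)$. This action preserves $\mu\otimes\mathrm{Leb}$. The map $\iota$ commutes with the action and sends each point into its own orbit. For measurable $F\ge0$, it follows that
$$
\int F(\iota Uz)\,dU=\int F(U\iota z)\,dU=\int F(Uz)\,dU .
$$
Integrating over $z$ shows that $\iota$ preserves $\mu\otimes\mathrm{Leb}$. ∎

**Lemma 7.** *For either update and every $\gamma>0$, the law of $(P_{2k},\tilde P_{2k})$ is absolutely continuous with respect to $\mu\otimes\mu$. The chain $(P_n)$ is uniformly ergodic, and its stationary law $\nu$ is equivalent to $\mu$. The law of the stationary chain is invariant under conjugation by every orthogonal matrix that commutes with $H$. In particular, $M$ is diagonal.*

*Proof.* Fix $P_0$ and an orthonormal basis $x_1,\dots,x_k$ of its range. Take $h_{2i-1}=h_{2i}=sx_i$, with $s>0$ small enough that $L>1$. Then all iterates and averages equal $P_0$.

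Perturb these two samples by $su_i$ and $sv_i$, where $u_i,v_i\in\ker P_0$. To first order, $P_t$ and $\tilde P_t$ have bases $x_i+z_{t,i}$ and $x_i+\tilde z_{t,i}$. Here $z_{t,i}=0$ for $t<2i-1$, and
$$
z_{2i-1,i}=(1-L^{-1})u_i,\qquad z_{t,i}=L^{-1}z_{2i-1,i}+(1-L^{-1})v_i\quad(t\ge2i).
$$
Also $(t+1)\tilde z_{t,i}=\sum_{l\le t}z_{l,i}$. Hence $(z_{2k,i},\tilde z_{2k,i})$ determines $(u_i,v_i)$.

The rational map $(h_1,\dots,h_{2k})\mapsto(P_{2k},\tilde P_{2k})$ is therefore a submersion at this point, and so at almost every point. This proves absolute continuity.

The submersion also shows that $K^{2k}(P_0,\cdot)\ge c\mu$ on a ball around $P_0$. The radius and $c$ can be chosen independently of $P_0$, by rotating the construction and using that the sample density is bounded below near the origin. Since $\mathcal G$ is compact and connected, iteration gives $K^n(P,\cdot)\ge c'\mu$ for some $n$ and all $P$. This is Doeblin's condition. It gives uniform ergodicity and, with absolute continuity, the equivalence of $\nu$ and $\mu$.

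The symmetry follows from uniqueness of $\nu$. Diagonal sign matrices then show that $M$ is diagonal. ∎

**Proof of Theorem 1.** For the midpoint update, $\eta\Pi=\frac\gamma2hh^\top$. The density of $\pi\otimes\mathcal N(0,H)$ is proportional to
$$
\exp\Big(-\frac1\gamma\operatorname{tr}\big[H^{-1}(P+\tfrac\gamma2hh^\top)\big]\Big).
$$
By Lemma 6, this product law is invariant under $\iota$. Since $\iota$ exchanges $P$ and $P'$, the chain is reversible with respect to $\pi$. Uniform ergodicity is Lemma 7.

If $P_0\sim\pi$, then $(P_1,h_1')$ has the same product law as $(P_0,h_1)$ and is independent of $h_2,h_3,\dots$. The last assertion follows by induction. ∎

## C Proofs for Section 5.2

### C.1 The mean of the Bingham law

The ordering of the $m_i$ under a Bingham law is known (see Besson et al., 2011). We need quantitative versions.

**Lemma 8.** *Under $\pi$, we have $g_{ij}=2b_{ij}\,\mathbb EP_{ij}^2$ for all $i\ne j$. For $i\le k<j$,*
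$$
\mathbb E\sum_{l>k}b_{il}W_{li}^2\le d-k,\qquad
\mathbb E\sum_{l\le k}b_{lj}W_{jl}^2\le k,\qquad
g_{ij}\ge c_d\min(1,b_{ij}).
$$

*Proof.* Along rotations of the $(i,j)$ plane,
$$
\dot P_{ii}=2P_{ij}=-\dot P_{jj},\qquad \dot P_{ij}=P_{jj}-P_{ii}.
$$
The logarithm of the density (3) thus has derivative $2b_{ij}P_{ij}$. Integrating $\dot P_{ij}$ by parts gives the identity.

Next, condition on all columns of $W$ except the $i$th, denoted $w$. Put $A=I-WW^\top+ww^\top$, which does not depend on $w$. Let $y=w^\top A^{-1}w$, so that $y\ge|w|^2$ and $\det(I-W^\top W)=(1-y)\det A$.

Condition also on the direction of $w$. By (6), $y$ has density proportional to
$$
y^{n/2-1}(1-y)^{-1/2}e^{-\alpha y}\quad\text{on }(0,1),
$$
where $n=d-k$, $\alpha\ge0$ and $\alpha y=\sum_lb_{il}W_{li}^2$.

Its mean $\bar y(\alpha)$ satisfies $\bar y'=-\operatorname{Var}y$ and $\bar y(0)=n/(n+1)$. Integrating the derivative of $y^{n/2}(1-y)^{1/2}e^{-\alpha y}$ gives $\alpha\mathbb E[y(1-y)]=\frac n2-\frac{n+1}2\bar y$. Thus $z=\alpha\bar y$ satisfies
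$$
z'=\tfrac n2-\tfrac{n-1}2\bar y-z(1-\bar y).
$$
At a point where $z=n$, we would have $z'=\frac12((n+1)\bar y-n)<0$. Since $z(0)=0$, it follows that $z<n$ everywhere. This proves the column bound.

The same argument applies to rows, with $n=k$. It gives the row bound, and also $\mathbb EP_{jj}\le k/(k+1)$.

For the last bound, put $f=P_{ii}-P_{jj}$. Under the column conditioning, $f=a-a'y$ for constants $a,a'$ with $a\ge1-P_{jj}$. Minimizing over $a'$, the conditional second moment of $f$ is at least $a^2\operatorname{Var}y/\mathbb Ey^2$.

The ratio $\operatorname{Var}y/\mathbb Ey^2$ is positive and continuous in $\alpha$. It tends to $2/(n+2)$ as $\alpha\to\infty$, because $\alpha y$ converges, with its moments, to a Gamma$(n/2)$ variable. It is therefore bounded below, and $\mathbb Ef^2\ge c_d$.

Finally, write $(f,2P_{ij})=\varrho(\cos\theta,\sin\theta)$, with $0\le\varrho\le1$. Given the orbit of $P$ under rotations of the $(i,j)$ plane, $\theta$ has density proportional to $e^{x\cos\theta}$, where $x=b_{ij}\varrho/2$. The mean of $\cos\theta$ increases with $x$ and has slope $1/2$ at zero, so it is at least $c\min(1,x)$. Hence
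$$
g_{ij}=\mathbb Ef\ge c\min(1,b_{ij})\,\mathbb E\varrho^2\ge c_d\min(1,b_{ij}).\qquad∎
$$

**Proof of Theorem 2(a).** The identity shows that the $m_i$ are nonincreasing, so $g=m_k-m_{k+1}$. It also gives $g\le b/2$, since $|P_{ij}|\le1/2$. Because $b_{ij}\ge b$ for $i\le k<j$, the column and row bounds give $1-m_k\le(d-k)/b$ and $m_{k+1}\le k/b$. The remaining inequality is the last bound of Lemma 8. ∎

### C.2 Forgetting the initial state

In the rest of Appendix C, the spectrum of $H$ lies in $[1/(2\kappa),2]$, constants depend only on $d$ and $\kappa$, and $\gamma$ is sufficiently small. Theorem 2(b) reduces to this setting by replacing $(h,\gamma)$ with $(h/\sqrt{\lambda_1},\gamma\lambda_1)$. Lemmas 9 and 10 use neither an eigengap nor the ordering of the $\lambda_i$.

We also need an *auxiliary chain*. It uses the standard update, with samples of density
$$
\rho^\circ(h)\ \propto\ \mathbf 1_{|h|\le1}\exp\Big(-\frac{h^\top H^{-1}h}{2+\gamma|h|^2}\Big).
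$$
The exponent equals $-\gamma^{-1}\operatorname{tr}(H^{-1}\eta\Pi)$. By Lemma 6, this chain is reversible with respect to $\pi$. The proof of Lemma 7 shows that its stationary law is unique.

**Lemma 9.** *Consider the standard, midpoint or auxiliary chain. Let $Y_n$ be i.i.d. with law $\mu$, independent of the samples, and put $Z_n=G_1\cdots G_n\cdot Y_n$. Then $Z_n$ converges almost surely to a limit $Z$ with the stationary law, and*
$$
\mathbb E\|Z_n-Z\|\le C\gamma^{-2}e^{-c\gamma^2n}.\tag{8}
$$
*The same bound holds for the expected distance at time $n$ between two copies driven by the same samples, started independently from $\mu$ and from the stationary law. The two reversible chains have $L^2(\pi)$ spectral gap at least $c\gamma^2$.*

*Proof.* **Step 1: a contraction on circles.** Let $F=(F^-\subset F^+)$ be a pair of subspaces of dimensions $k-1$ and $k+1$. The $k$-dimensional subspaces between them form a circle, which we equip with its uniform law.

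An invertible $B$ maps this circle to the circle of $BF$. Let $J_B$ be the absolute derivative of that map. Then $U_B\psi=J_B^{1/2}\,\psi\circ B$ is unitary between the two $L^2$ spaces. On measurable families $\Psi=(\Psi_F)$ with norm $\sup_F\|\Psi_F\|_2$, define
$$
(\mathcal T\Psi)_F=\mathbb E\,U_G\Psi_{GF}.
$$
Clearly $\|\mathcal T\|\le1$. We claim that $\|\mathcal T^d\|\le1-c\gamma^2$.

For all three chains, the law of $G$ dominates a constant multiple of the law of $I+\gamma uu^\top$, with $u$ uniform on the unit ball. It suffices to prove the claim for that law. By its rotation invariance, we may take $F$ to consist of the initial coordinate subspaces.

The product of $d$ steps is $B=I+\gamma S+O(\gamma^2)$, where $S=\sum_{t\le d}u_tu_t^\top$. Using blocks of sizes $(k-1,2,d-k-1)$, factor $B=QR$, with $Q$ block lower unitriangular and $R$ block upper triangular. Then $BF=QF$ and $U_B=U_RU_Q$. The operator $U_R$ depends only on the middle block of $R$, which is $I+\gamma S_{\rm mid}+O(\gamma^2)$.

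Near a fixed basis $(u_1,\dots,u_d)$ in the open ball, the map $u\mapsto S$ is a submersion onto the symmetric matrices. So the strictly block-lower part $S_{\rm low}$ and the block $S_{\rm mid}$ can be completed to local coordinates. As $\gamma\to0$, $(Q-I)/\gamma\to S_{\rm low}$ in $C^1$. We may therefore use $(Q-I)/\gamma$ in place of $S_{\rm low}$, on a fixed coordinate box and with uniformly bounded Jacobians.

By translating a smaller box, the law of $u$ dominates a constant multiple of a mixture of uniform laws on triples of the following kind. All three members have the same $Q$, and their values of $S_{\rm mid}$ are $A$, $A+\epsilon E_1$ and $A+\epsilon E_2$. Here $\epsilon>0$ is fixed and
$$
E_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad E_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
$$
Let $\psi_0,\psi_1,\psi_2$ be the corresponding values of $U_B\Psi_{BF}$. They have equal norms, which we normalize to one if they are nonzero. They satisfy $\psi_a=U_{D_a}\psi_0$, where $D_a=I+\gamma\epsilon E_a+O(\gamma^2)$.

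Choose disjoint arcs around the four eigenlines of $E_1$ and $E_2$. For a large fixed $t$ and small $\gamma$, the matrix
$$
D_a^{\lceil t/\gamma\rceil}=e^{t\epsilon E_a}+O(\gamma)
$$
maps the complement of its repelling arc into its attracting arc.

Suppose $\|\psi_a-\psi_0\|_2\le\gamma/(4t+4)$. By unitarity, this power of $D_a$ moves $\psi_0$ by at most $1/4$. It then moves the probability law with density $\psi_0^2$ by at most $1/4$ in total variation. The two arcs of $E_a$ must therefore carry mass at least $3/4$, which cannot hold for both values of $a$.

Hence $\max_a\|\psi_a-\psi_0\|_2\ge c\gamma$. The claim follows from
$$
\Big\|\frac13\sum_a\psi_a\Big\|_2^2=1-\frac19\sum_{a<a'}\|\psi_a-\psi_{a'}\|_2^2 .
$$

**Step 2: uniform initial states.** Let $B$ now be a product of $n$ steps. Applying Step 1 to $\Psi=1$ gives $\mathbb E\int J_B^{1/2}\le Ce^{-c\gamma^2n}$ on every circle.

For two points $Y,Y'$ of one circle, $\|Y-Y'\|$ is the sine of their angle, and $B$ multiplies it by $(J_B(Y)J_B(Y'))^{1/2}$. Since a sine is at most one,
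$$
\|B\cdot Y-B\cdot Y'\|\le\big(J_B(Y)J_B(Y')\big)^{1/4}\le\tfrac12\big(J_B(Y)^{1/2}+J_B(Y')^{1/2}\big).
$$
Represent two independent uniform subspaces by standard Gaussian bases, and exchange the basis vectors one at a time. Consecutive subspaces lie on a common circle, and each is uniform given that circle. For independent $Y,Y'\sim\mu$, we obtain
$$
\mathbb E\|B\cdot Y-B\cdot Y'\|\le Ce^{-c\gamma^2n}.
$$

**Step 3: the limit.** Given $G_{n+1}$, the law of $G_{n+1}\cdot Y_{n+1}$ has density at most $|L|^{d^2}$. For all three chains, $\mathbb P(|L|>t)\le C/t$. For the midpoint chain this holds because $\eta$ has a uniformly bounded density near $1$. Thus
$$
\mathbb E\|Z_{n+1}-Z_n\|\le\inf_{t\ge1}\big(Ct^{d^2}e^{-c\gamma^2n}+C/t\big)\le Ce^{-c'\gamma^2n}.
$$
Summing proves convergence and (8).

Moreover, $Z=G_1\cdots G_n\cdot Z^{(n)}$, where $Z^{(n)}$ is the limit built from the shifted sequences. It has the law of $Z$ and is independent of $G_1,\dots,G_n,Y_n$. So $Z$ has the stationary law, and (8) is also the bound for two coupled copies.

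For Lipschitz $\varphi$, it follows that $\operatorname{Var}(K^n\varphi)\le C_{\varphi,\gamma}e^{-c\gamma^2n}$. If $K$ is self-adjoint, the spectral measure of a centered $\varphi$ is then supported in $\{|x|\le e^{-c\gamma^2/2}\}$. Lipschitz functions are dense in $L^2(\pi)$, which gives the spectral gap. ∎

### C.3 Comparing the two updates

**Lemma 10.** *The stationary law of the standard chain satisfies $\|\nu-\pi\|_{\rm TV}\le C\sqrt\gamma$.*

*Proof.* Let $\rho$ be the density of $\mathcal N(0,H)$, let $\pi$ also denote the density (3), and put $\varphi=d\nu/d\pi$. Expectations are under the density $q(P,h)=\varphi(P)\pi(P)\rho(h)$. Since $|h|^2/\eta=2/\gamma+|h|^2$, (7) gives
$$
\pi(P')\rho(h')=\pi(P)\rho(h)e^{u},\qquad u=\tfrac12|h|^2\operatorname{tr}\big(H^{-1}(P'-P)\big).
$$

We first bound $u$. Stationarity of $\operatorname{tr}(HP)$ and (5) give $0=\gamma\,\mathbb E\|[P,H]\|_F^2+O(\gamma^2)$. Also $\|PH^{-1}(I-P)\|\le C\|[P,H]\|_F$. Applying (5) again,
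$$
\mathbb Eu^2\le C\gamma^2\,\mathbb E\|[P,H]\|_F^2+C\gamma^4\le C\gamma^3.
$$

Let $q'=q\circ\iota$, which is a probability density. Then
$$
\log(q/q')=\log\varphi(P)-\log\varphi(P')-u.
$$
The negative part of $\log(q/q')$ is integrable, and so is $u$. Since $P$ and $P'$ have the same law, truncating $\log\varphi$ and using monotone convergence shows that $\log\varphi(P)-\log\varphi(P')$ has mean zero. Therefore $\mathrm{KL}(q\|q')=-\mathbb Eu$.

Put $D^2=\int(\sqrt q-\sqrt{q'})^2$. Using $u\circ\iota=-u$ and the Cauchy–Schwarz inequality,
$$
D^2\le\mathrm{KL}(q\|q')=\tfrac12\int u\,(q'-q)\le D\,(\mathbb Eu^2)^{1/2}.
$$
Thus $D^2\le C\gamma^3$.

On $\{|h|\le1\}$ we have $|u|\le C$ and $\rho^\circ\le C\rho$. With $\varphi'=\varphi(P')$, write
$$
\sqrt\varphi-\sqrt{\varphi'}=e^{-u/2}\big(\sqrt\varphi-e^{u/2}\sqrt{\varphi'}\big)+(1-e^{-u/2})\sqrt\varphi .
$$
This yields
$$
\int(\sqrt\varphi-\sqrt{\varphi'})^2\,\pi\rho^\circ\le C(D^2+\mathbb Eu^2)\le C\gamma^3 .
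$$
The left side is twice the Dirichlet form of $\sqrt\varphi$ for the auxiliary chain. Its spectral gap gives $\operatorname{Var}_\pi\sqrt\varphi\le C\gamma$. Finally,
$$
\|\nu-\pi\|_{\rm TV}^2\le1-(\mathbb E_\pi\sqrt\varphi)^2=\operatorname{Var}_\pi\sqrt\varphi.\qquad∎
$$

**Lemma 11.** *For $i\le k<j$ and $f=P_{ii}-P_{jj}$,*
$$
|\nu(f)-\pi(f)|\le C\gamma^{1/5}\min(1,b_{ij}).
$$

*Proof.* If $b_{ij}\ge1$, use Lemma 10. Otherwise, for $s\in[0,1]$, define
$$
H_s^{-1}=H^{-1}-\tfrac\gamma2(s-b_{ij})(e_ie_i^\top-e_je_j^\top).
$$
Lemmas 9 and 10 apply uniformly to $H_s$, after enlarging $\kappa$. Let $D(s)=\nu_s(f)-\pi_s(f)$, so that $|D|\le C\sqrt\gamma$. The $i$th and $j$th diagonal entries of $H_0$ are equal, so $D(0)=0$ by symmetry.

Since $\pi_s\propto e^{sf/2}\pi_0$, we have $|\partial_s^2\pi_s(f)|\le C$.

The laws of $n$ samples form an exponential family in $s$, with statistic $S=\frac\gamma4\sum_{t\le n}(h_{t,i}^2-h_{t,j}^2)$. Let $\xi$ be a bounded function of these samples and of the $Y_l$. Then
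$$
|\partial_s^2\mathbb E_s\xi|=\big|\mathbb E_s\big[\xi\,\big((S-\mathbb E_sS)^2-\operatorname{Var}_sS\big)\big]\big|\le Cn\gamma^2(\mathbb E_s\xi^2)^{1/2}.
$$
Take $n_1=\lceil A\gamma^{-2}\log(1/\gamma)\rceil$ and expand
$$
\nu_s(f)=\mathbb E_sf(Z_{n_1})+\sum_{l\ge1}\mathbb E_s\big[f(Z_{(l+1)n_1})-f(Z_{ln_1})\big].
$$
For a large constant $A$, (8) bounds the $L^2$ norm of the $l$th difference by $2^{-l}$, uniformly in $s$. The series can therefore be differentiated twice, and $|D''|\le C\log(1/\gamma)$.

By Taylor's formula, $|D'|\le2\|D\|_\infty/\delta+\delta\|D''\|_\infty$ for $0<\delta\le1/2$. Taking $\delta=\gamma^{1/4}$ gives $|D'|\le C\gamma^{1/5}$. Integrate from $0$ to $b_{ij}$. ∎

**Proof of Theorem 2(b).** The total variation bound is Lemma 10. By Lemmas 8 and 11, $|\nu(f)/\pi(f)-1|\le C\gamma^{1/5}$ for every pair $i\le k<j$. Take the minimum over pairs, and choose $c_0$ so that this error is below one. ∎

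## D Proofs for Section 5.3

### D.1 Almost sure convergence and the slow regime

By uniform ergodicity, the matrix-valued function
$$
\Phi(P)=\sum_{n\ge1}\big(\mathbb E[P_n\mid P_0=P]-M\big)
$$
is bounded. It gives a decomposition
$$
P_t-M=\xi_t+\Phi(P_{t-1})-\Phi(P_t),\tag{9}
$$
where the $\xi_t$ are bounded martingale differences. In particular, $\sigma_{ij}^2=\mathbb E_\nu\xi_{1,ij}^2<\infty$.

If $\sigma_{ij}=0$, then $P'_{ij}=\Phi_{ij}(P)-\Phi_{ij}(P')$ for almost every $(P,h)$. Composing with $\iota$ and adding gives $P_{ij}+P_{ij}'=0$ almost everywhere, which is false for small $h$. Hence $\sigma_{ij}>0$.

Fix $0<\tau<\tau'<1/2$. By (9) and Azuma's inequality,
$$
U_n=\sum_{2k<t\le n}(P_t-M)=O(n^{1-\tau'})\quad\text{almost surely}.
$$
Put $A_n=I+U_n/n$ and $D_n=(n/(n-1))^M$. Expanding both sides gives, for large $n$,
$$
(I+P_n/n)A_{n-1}=A_n(D_n+R_n),\qquad R_n=O(n^{-1-\tau'}).
$$

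We look for matrices $E_n=O(n^{-\tau})$ with $(D_n+R_n)(I+E_{n-1})=(I+E_n)D_n$. Equivalently,
$$
E_n=D_nE_{n-1}D_n^{-1}+F_n,\qquad F_n=R_n(I+E_{n-1})D_n^{-1}.
$$
For an entry $(l,l')$, put $\delta=m_l-m_{l'}$. It suffices to solve, for $n\ge n_0$,
$$
E_{n,ll'}=
\begin{cases}
-n^\delta\sum_{t>n}t^{-\delta}F_{t,ll'},&\delta\ge-\tau,\\[3pt]
\phantom{-}n^\delta\sum_{n_0<t\le n}t^{-\delta}F_{t,ll'},&\delta<-\tau.
\end{cases}
$$
The right side is an affine map of $(E_n)$ on the space with norm $\sup_{n\ge n_0}n^\tau\|E_n\|$. Its Lipschitz constant is $O(n_0^{\tau-\tau'})$, so it has a fixed point when $n_0$ is large. Consequently,
$$
(I+P_n/n)\cdots\big(I+P_{2k+1}/(2k+1)\big)=(I+O(n^{-\tau}))\,n^M\,\Xi,
$$
where $\Xi$ is invertible and is a measurable function of $(P_t)_{t>2k}$.

By Lemma 7 and the Markov property, $\tilde P_{2k}$ has a density conditionally on $(P_t)_{t\ge2k}$. Thus the range of $\Xi\cdot\tilde P_{2k}$ is almost surely the column span of $\binom I\Gamma$, for a matrix $\Gamma$ with no zero entry. When $g>0$, it follows that
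$$
\tilde\Delta_{n,ji}=\Gamma_{ji}\,n^{-g_{ij}}+O(n^{-\tau}).\tag{10}
$$
This proves almost sure convergence. If $g<1/2$, choosing $\tau>g$ proves Theorem 3(c).

### D.2 The Gaussian regimes

Let $g\ge1/2$. By (10), $\tilde\Delta_t=O(t^{-1/3})$ almost surely. Split matrices into blocks of sizes $k$ and $d-k$. For large $t$, (2) reads
$$
\tilde\Delta_t=\Big(\tilde\Delta_{t-1}+\frac{P_t^{21}+P_t^{22}\tilde\Delta_{t-1}}t\Big)\Big(I+\frac{P_t^{11}+P_t^{12}\tilde\Delta_{t-1}}t\Big)^{-1}.
$$
Fix $i\le k<j$. Put $\delta=g_{ij}\in[1/2,1]$ and $s_n^2=\sum_{t\le n}t^{2\delta-2}$, which tends to infinity. Define the linear functional
$$
\Lambda_t(A)=(A^{21}+A^{22}\tilde\Delta_t-\tilde\Delta_tA^{11})_{ji}.
$$
Expanding the recursion gives
$$
t^\delta\tilde\Delta_{t,ji}-(t-1)^\delta\tilde\Delta_{t-1,ji}=t^{\delta-1}\Lambda_{t-1}(P_t-M)+O(t^{\delta-5/3}).
$$
We sum this identity and insert (9). Three contributions are negligible.

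- The remainders sum to $o(s_n)$.
- The increments of $t^{\delta-1}\Lambda_{t-1}$ are $O(t^{\delta-2})$. Summation by parts bounds the terms involving $\Phi$ by $O(1+\sum_{t\le n}t^{\delta-2})=o(s_n)$.
- In the terms containing both $\xi_t$ and $\tilde\Delta_{t-1}$, replace $\tilde\Delta_{t-1}$ by zero whenever its norm exceeds $t^{-1/4}$. This changes finitely many terms. The resulting martingale has variance $O(\sum_{t\le n}t^{2\delta-5/2})=o(s_n^2)$.

We are left with
$$
n^\delta\tilde\Delta_{n,ji}=\sum_{t\le n}t^{\delta-1}\xi_{t,ji}+o_{\mathbb P}(s_n).
$$
By the ergodic theorem, the conditional covariances of the $\xi_t$ converge in Cesàro mean. By Abel summation, the corresponding weighted means have the same limits. The limiting covariance of two distinct entries $(j,i)$ and $(j',i')$ is zero, because some coordinate sign change negates exactly one of them.

The summands are bounded and $s_n\to\infty$, so the multivariate martingale central limit theorem applies. Finally, $s_n^2\sim n^{2\delta-1}/(2\delta-1)$ for $\delta>1/2$, and $s_n^2\sim\log n$ for $\delta=1/2$. This proves Theorem 3(a) and (b).

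### D.3 The covariance for small step sizes

Here $H$ is fixed, and constants may depend on it. Let $V(P)=\operatorname{tr}(H(P_\star-P))$, which is comparable to $\|P-P_\star\|^2$. We first show that
$$
\nu(V^3)\le C\gamma^3.\tag{11}
$$
On a fixed neighborhood $\{V\le v_0\}$ we have $\|[P,H]\|_F^2\ge cV$. Writing $V'=V(P')$, (5) gives there
$$
\mathbb E[V'-V\mid P]\le-c\gamma V+C\gamma^2,\qquad |V'-V|\le C(\gamma\sqrt V|h|^2+\gamma^2|h|^4).
$$
The binomial formula and Young's inequality then give, for $q\in\{3,5\}$,
$$
\mathbb E[V'^q\mid P]\le(1-c\gamma)V^q+C\gamma^{q+1}.
$$

Lemma 8 gives $\pi(V)\le C\gamma$. With Lemma 10, this shows that $\nu(V\le A\gamma)\ge1/2$ for a large constant $A$. Start the chain from $\nu$ conditioned on this event, and run it for $n=\lceil\gamma^{-3}\rceil$ steps.

The inequality with $q=5$, stopped on leaving $\{V\le v_0\}$, bounds the probability of leaving by $C(\gamma^5+n\gamma^6)\le C\gamma^3$. The inequality with $q=3$ bounds the contribution of the other paths to $\mathbb EV(P_n)^3$ by $C\gamma^3$. By Lemma 9,
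$$
|\mathbb EV(P_n)^3-\nu(V^3)|\le C\gamma^{-2}e^{-c/\gamma}.
$$
This proves (11), and hence $g\to1$.

For the stationary chain and $i\le k<j$, write
$$
\gamma^{-1}(P_{t,ij}-P_{t-1,ij})=-(\lambda_i-\lambda_j)P_{t-1,ij}+\zeta(P_{t-1})+\varepsilon_t,\tag{12}
$$
where $\varepsilon_t$ is a martingale difference. By (5) and (11), $\mathbb E\varepsilon_t^2\to\mathbb E[h_i^2h_j^2]=\lambda_i\lambda_j$.

For the standard update, (4) gives
$$
\zeta(P)=2\sum_l(\lambda_i-\lambda_l)P_{il}P_{lj}+\gamma\zeta_1(P).
$$
The sum is $O(V^{3/2})$, as one sees in the coordinates $W$. The function $\zeta_1$ is uniformly Lipschitz because $N\ge1$. It vanishes at $P_\star$, since it is odd under conjugation by $2P_\star-I$. For the midpoint update the same holds, up to a uniform $O(\gamma^2)$ error from the event $\gamma|h|^2>1$.

Thus $\nu(\zeta^2)\le C\gamma^3$ by (11), and $\nu(\zeta)=0$ by symmetry. For the midpoint chain, the spectral gap in Lemma 9 bounds the asymptotic variance of $\sum_t\zeta(P_t)$ by $C\gamma$. For the standard chain, $\zeta$ is uniformly Lipschitz, so the coupling in Lemma 9 bounds it by
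$$
C\sum_{n\ge0}\min\{\gamma^3,\gamma^{-2}e^{-c\gamma^2n}\}\le C\gamma\log(1/\gamma).
$$
Sum (12) over $t\le n$, divide by $\sqrt n$, and take $L^2$ norms as $n\to\infty$. The result is
$$
\big|(\lambda_i-\lambda_j)\sigma_{ij}-\|\varepsilon_1\|_2\big|\le C\sqrt{\gamma\log(1/\gamma)}.
$$
This proves Theorem 3(d). ∎

## E Proofs for Section 6

### E.1 Proof of Theorem 4

Rescale so that $H=\lambda P_\star+(I-P_\star)$, with $\lambda>1$. Put $f(P)=\operatorname{tr}(P_\star P)$ and $D=Kf-f$. We will find $\alpha>0$ such that
$$
D(P)>\alpha\big(k^2-d\,f(P)\big)\quad\text{for }\mu\text{-almost every }P.\tag{13}
$$
Since $\nu(D)=0$, this gives $\nu(f)>k^2/d$. By Lemma 7, $M=m_1P_\star+m_d(I-P_\star)$. As $\operatorname{tr}M=k$, it follows that $m_1>k/d>m_d$, which proves the theorem.

**Step 1: reduction to commuting projectors.** By the principal-angle decomposition, $\mathbb R^d$ is an orthogonal sum of lines and planes invariant under both $P$ and $P_\star$. On each plane both projectors have rank one.

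Fix such a plane, with an orthonormal basis $v,w$ satisfying $P_\star v=v$ and $P_\star w=0$. In this plane, $P$ projects onto $x=v\cos\theta+w\sin\theta$, with $\theta\in[0,\pi/2]$. Let $P^v$ and $P^w$ be obtained from $P$ by replacing $x$ with $v$ and with $w$. We claim that
$$
D(P)\ge\cos^2\theta\,D(P^v)+\sin^2\theta\,D(P^w).\tag{14}
$$

By (7),
$$
D(P)=\mathbb E[\eta\operatorname{tr}(P_\star\Pi)]-\mathbb E[\eta\operatorname{tr}(P_\star\Pi')].
$$
The first term does not depend on $P$. In the second, condition on the components of $h$ outside the plane and on the length of its component inside. This fixes $\eta$ and $L>1$.

Put $y=v\sin\theta-w\cos\theta$, $s=\langle h,x\rangle$ and $t=\langle h,y\rangle$. The vector $e=Lp-r$, which spans the range of $\Pi'$, has coordinates
$$
e_v=Ls\cos\theta-t\sin\theta,\qquad e_w=Ls\sin\theta+t\cos\theta .
$$
Let $A$ be the squared length of $e$ outside the plane. Let $\beta A$ be the part of it lying in the range of $P_\star$, with $\beta\in[0,1]$. Neither depends on $\theta$. Then $|e|^2=A+L^2s^2+t^2$, and
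$$
\operatorname{tr}(P_\star\Pi')=\beta+(1-\beta)\frac{e_v^2}{|e|^2}-\beta\frac{e_w^2}{|e|^2}.\tag{15}
$$

The conditional density on the circle is an increasing function of $\langle h,v\rangle^2=(s\cos\theta+t\sin\theta)^2$. This has two consequences.

- Comparing $(s,t)$ with $(s,-t)$ gives $\mathbb E[st/|e|^2]\ge0$.
- The variable $s^2$ is stochastically decreasing in $\theta$. Indeed, $\{s^2\ge z\}$ is an arc of the projective circle centered at $x$, and the density is symmetric and unimodal about $v$.

Since $s^2+t^2$ is fixed, the second fact shows that $a_\theta=\mathbb E[L^2s^2/|e|^2]$ is nonincreasing in $\theta$, and that $a'_\theta=\mathbb E[t^2/|e|^2]$ is nondecreasing. Together with the first fact, this gives
$$
\mathbb E\frac{e_v^2}{|e|^2}\le a_0\cos^2\theta+a'_{\pi/2}\sin^2\theta,\qquad
\mathbb E\frac{e_w^2}{|e|^2}\ge a'_0\cos^2\theta+a_{\pi/2}\sin^2\theta .
$$
Each right side is the combination, with weights $\cos^2\theta$ and $\sin^2\theta$, of the values of the left side at $P^v$ and $P^w$. Inserting these bounds into (15) proves (14).

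Note that $f$ satisfies (14) with equality. Treating all planes in turn, we obtain a random projector $\hat P$ that commutes with $P_\star$ and satisfies
$$
D(P)\ge\mathbb ED(\hat P),\qquad f(P)=\mathbb Ef(\hat P).
$$
For almost every $P$, the range of $P$ meets $\ker P_\star$ trivially. In that case $\hat P=P_\star$ with positive probability.

**Step 2: the commuting case.** Let $P$ commute with $P_\star$. Then $n=f(P)$ is an integer with $\max(0,2k-d)\le n\le k$. Split $p=p_\star+p_\perp$ and $r=r_\star+r_\perp$ according to $P_\star$. By (4),
$$
D(P)=\gamma^2\,\mathbb E\frac{|p_\perp|^2|r_\star|^2-|p_\star|^2|r_\perp|^2}{N}.
$$
The four squared norms are independent, with laws
$$
|p_\star|^2\sim\lambda\chi_n^2,\quad |p_\perp|^2\sim\chi^2_{k-n},\quad |r_\star|^2\sim\lambda\chi^2_{k-n},\quad |r_\perp|^2\sim\chi^2_{d-2k+n}.
$$

Consider a Gaussian vector $h$ in dimension $d+4$, with $k+2$ independent coordinates of variance $\lambda$ and the rest of variance $1$. Let $p$ consist of $k+2$ of its coordinates, exactly $l$ of which have variance $\lambda$. In this model, define $\omega(l)=\mathbb E[1/N]$.

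The function $\omega$ is strictly decreasing. To see this, take one coordinate of each variance, and condition on the sum of their squares and on all other coordinates. This fixes $|h|$. The square of the coordinate with variance $\lambda$ is strictly stochastically larger than the other square, and $N$ increases with $|p|^2$.

The identity $\mathbb E[\chi_m^2F(\chi_m^2)]=m\,\mathbb EF(\chi_{m+2}^2)$ now gives
$$
D(P)=\lambda\gamma^2\big[(k-n)^2\omega(n)-n(d-2k+n)\,\omega(n+2)\big]\ge\lambda\gamma^2\omega(n)(k^2-dn),
$$
with strict inequality when $n=k$.

Set $\alpha=\lambda\gamma^2\omega(\lfloor k^2/d\rfloor)$. Since $\omega$ is decreasing, the right side is at least $\alpha(k^2-dn)$, whichever sign $k^2-dn$ has. Averaging over $\hat P$ proves (13). ∎

### E.2 Proof of Proposition 5

By Theorem 1, the limiting excess risk equals
$$
\mathbb E_\pi\sum_{i\le k<j}(\lambda_i-\lambda_j)W_{ji}^2=\gamma\,\mathbb E_\pi\sum_{i\le k<j}\lambda_i\lambda_j\,b_{ij}W_{ji}^2 .
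$$
The row bound of Lemma 8 gives the first claim.

For the second, $\mathbb E\log|L|<\infty$, so the multiplicative ergodic theorem applies. Since $\pi$ has a density, the $k$-dimensional volume on the range of $P_0\sim\pi$ grows almost surely at the sum of the top $k$ exponents. One step multiplies the squared volume by
$$
1+(L^2-1)\frac{|p|^2}{|h|^2}=1+\frac{2\gamma\,h^\top Ph}{(1-\gamma|h|^2/2)^2}.
$$
The formula follows from the ergodic theorem. ∎
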